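# The smallest distortion achievable by binary cycle codes at high rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the lossy compression of a uniform binary source by cycle codes, the binary linear codes in which each bit enters at most two parity checks. We determine their smallest average distortion exactly at the rates $1-2/k$ for integers $k\ge6$, and within $3\cdot10^{-11}$ at every rate in $[2/3,1)$. The lower bounds hold for every graph, block length and encoder. At rate $1-2/k$ with $k\ge6$, large connected graphs are asymptotically optimal if and only if they converge locally to the $k$-regular tree. We also compute the limiting distortion of random cycle codes with bits of degree two and bounded check degrees at least two, as the solution of a one-dimensional variational problem. This accounts for a discrepancy at high rate observed by Braunstein, Budzynski, Crotti and Ricci-Tersenghi: the replica symmetric functional is exact, but its fixed points with integer fields give the wrong value.

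## I. Introduction

Compressing a binary vector with a linear code means solving a Closest Vector Problem (CVP). Braunstein, Budzynski, Crotti and Ricci-Tersenghi [1] studied this problem on sparse random codes. Their solvable case is that of cycle codes, for which they showed that a Max-Sum fixed point gives the optimum when the optimum is unique, and designed an exact greedy encoder.

Since encoding is solved, any improvement has to come from the choice of the graph. One may ask whether irregular degrees, short cycles or an algebraic construction can beat a random graph. The value for random graphs was itself left open in [1]. Above rate $0.6$ the zero-temperature replica symmetric (RS) prediction disagrees with exact optimization, and near rate one it violates the Shannon bound. We answer the first question at high rate, and the second at all rates.

### A. Compression with cycle codes

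Let $G=(V,E)$ be a multigraph with $m$ vertices (checks) and $n$ edges (bits). Its cycle code consists of the edge sets in which every vertex has even degree. Every parity-check matrix with columns of weight at most two defines such a code: append the sum of all rows, and read zero columns as loops.

The rate $R$ is the dimension divided by $n$. The distortion $D(G)$ is the expected Hamming distance from a uniform $y\in\{0,1\}^E$ to the code, divided by $n$. Let $D^*(R)$ be the infimum of $D(G)$ over cycle codes of rate at most $R$.

Put $R_k=1-2/k$, and let $\underline D(R)$ be the polygonal line through the points
$$\Big(R_k,\ \frac{1+2^{1-k}}{2k}\Big),\qquad k=2,3,\dots$$
Let $(g_j)$ be the smallest non-negative solution of
$$g_0=1,\qquad g_j=\Big(\frac{g_{j-1}+g_{j+1}}2\Big)^{k-1}\quad(j\ge1),\tag{1}$$
and define
$$D_k=\frac1{2k}\Big[1+g_1-(k-2)\sum_{j\ge1}g_jg_{j+1}\Big].\tag{2}$$

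**Theorem 1.**

(a) *Every cycle code of rate $R<1$ has distortion at least $\underline D(R)$.*

(b) *For every integer $k\ge6$, $D^*(R_k)=D_k$. A sequence of connected graphs with $m\to\infty$ and rate tending to $R_k$ has distortion tending to $D_k$ if and only if it converges locally to the $k$-regular tree.*

(c) *For $k\ge6$ and $R_k\le R\le R_{k+1}$,*
$$0\le D^*(R)-\underline D(R)\le\tfrac2k\,(4/3)^k\,2^{-k^2}<3\cdot10^{-11}.$$

Local convergence means convergence in law of every ball of fixed radius around a uniform vertex. In particular, for $k\ge6$ the random regular codes of [1] are asymptotically optimal among all cycle codes.

| $R$ | 1/3 | 1/2 | 3/5 | 2/3 | 3/4 | 9/10 |
|---|---|---|---|---|---|---|
| Shannon bound | 0.1740 | 0.1100 | 0.0794 | 0.0615 | 0.0417 | 0.0130 |
| $\underline D(R)$ | 0.2083 | 0.1406 | 0.1063 | 0.0859 | 0.0630 | 0.0250 |

Now let $P(z)=\sum_dp_dz^d$ be a check degree profile supported on finitely many degrees $d\ge2$. Set $\bar k=P'(1)$ and $\rho(z)=P'(z)/\bar k$. The function
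$$\varphi(b)=\operatorname{sign}(b)\,[1-\rho(1-|b|)]$$
is an odd increasing bijection of $[-1,1]$. For a sequence $(a_j)_{j\in\mathbb Z}$ in $[-1,1]$, define
$$W(a)=\sum_j\Big[\frac{1-a_ja_{j+1}}2+U(a_j)\Big],\qquad U(a)=-\int_{|a|}^1\varphi^{-1}(t)\,dt.\tag{3}$$
Let $\sigma_N$ be the minimum of $W$ over sequences equal to $-1$ for $j\le0$ and to $+1$ for $j>N$. These minima are non-increasing in $N$, and we call their limit $\sigma$.

**Theorem 2.** *Suppose that a sequence of graphs with $2n/m\to\bar k$ converges locally to the Galton–Watson tree with root degree law $P$ and offspring law $\rho$. Then $D(G)\to(1-\sigma)/2$.*

This applies, with convergence in probability, to random graphs with profile $P$. The profiles $P=\{p_k,p_{k+1}\}$ used in [1] cover the rates $R\ge3/5$ as $k$ ranges over the integers $k\ge5$.

**Theorem 3.** *Let $P=\{p_k,p_{k+1}\}$ with $k\ge5$. There is $\eta>0$ such that, for every integer cut-off $J\ge1$, every solution of the zero-temperature RS equations with integer fields has Bethe distortion at most $(1-\sigma)/2-\eta$.*

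The RS equations and the Bethe distortion are recalled in (6) and (7).

### B. Relation with previous works

The CVP on a cycle code is the minimum $T$-join problem of Edmonds and Johnson [2]. Its worst case over sources, the covering radius, was characterized by Frank [3]. For the average case, the closest work we know is the cavity computation of [1]. Lower bounds on distortion for a different family, the low-density generator-matrix codes, appear in [4, 5].

Theorem 1 has a counterpart in channel coding. The best maximum-likelihood threshold of cycle codes at rate $R_k$ is known from work of Decreusefond and Zémor [6] and Nelson and van Zwam [7]; see [8] for larger fields. Those arguments look for a single cycle that causes a decoding error. They do not estimate the distance from a uniform source to the code.

Several tools come from matching theory. The comparison of solutions on an infinite tree along alternating paths is due to Aldous [9]. Soft constraints, also used in [1], play the role of Wästlund's diluted matching problem [10]. The case $N=2$ of our variational formula is a Karp–Sipser formula [11, 12], where the choice between fixed points already matters. The height functions of Section IV are modelled on Sebő's distance levels [13].

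### C. Organization

Section II introduces soft constraints. Section III proves Theorems 2 and 3 and evaluates $\sigma$ for regular graphs of degree at least six. Section IV proves Theorem 1. Two elementary estimates are left to the appendices.

## II. Definition of the model

### A. Joins and soft constraints

For $F\subseteq E$, let $\partial F$ be its set of vertices of odd degree. The distance from $y$ to the code is $\tau(\partial y)$, where $\tau(T)=\min\{|F|:\partial F=T\}$. Given penalties $J_v\ge0$, define
$$\tau_J(T)=\min_{F\subseteq E}\Big(|F|+\sum_{v\in\partial F\triangle T}J_v\Big).$$
The vertices of $\partial F\triangle T$ are called *violated*. From now on $T$ is a uniform subset of $V$.

**Claim 1.** *If $G$ has $c$ components and all penalties equal $J>0$, then*
$$\mathbb E\tau_J-cJ\ \le\ nD(G)\ \le\ \mathbb E\tau_J+cJ+\Big(\frac n2\ln\sum_{i\le n/J}\binom mi\Big)^{1/2}.$$

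*Proof.* The set $\partial y$ is uniform among the sets meeting each component evenly. Toggling one fixed vertex per component, independently with probability $1/2$, produces $T$ and changes $\tau_J$ by at most $cJ$. Since $\tau_J(\partial y)\le\tau(\partial y)\le n$, the first inequality follows.

An optimal $F$ for $\tau_J(\partial y)$ violates a set $Z$ in the image of $\partial$ with $|Z|\le n/J$, and $\tau_J(\partial y)\ge\tau(\partial y\triangle Z)$. For each fixed such $Z$, the last variable has mean $nD(G)$ and is 1-Lipschitz in each bit of $y$. It is therefore sub-Gaussian with variance parameter $n/4$. The usual bound on the expected minimum of such variables gives the second inequality. ∎

### B. A branching random walk

Write $\kappa=k-1$ and fix $M\ge1$. A particle at height $j\in\{1,\dots,M\}$ has $\kappa$ children, placed independently and uniformly at $j\pm1$. Particles at $0$ or $M+1$ have none. Let $g_j^{(M)}$ be the probability that the process started at $j$ dies out without reaching $M+1$.

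**Claim 2.** *The sequence $g^{(M)}$ is the only solution in $[0,1]$ of (1) for $1\le j\le M$ with $g_{M+1}=0$.*

*Proof.* It is a solution by conditioning on the first generation. For any solution, the product of its values over the current and the stopped particles is a bounded martingale. While a particle remains in $\{1,\dots,M\}$, height $M+1$ is reached within $M$ generations with probability at least $2^{-M}$. Hence the process almost surely reaches $M+1$ or dies out, and the martingale converges to the indicator defining $g^{(M)}$. ∎

Let $D_{k,M}$ be (2) evaluated at $g^{(M)}$, extended by zero. As $M\to\infty$, $g^{(M)}$ increases to the extinction probability, which is the smallest solution of (1). Hence $D_{k,M}\to D_k$.

## III. A solvable case: locally tree-like graphs

Throughout this section all penalties equal $J=N/2$, with $N$ a positive integer. To remove ties we give the edges independent weights $w_e$, uniform in $[1-\varepsilon,1+\varepsilon]$, where $0\le\varepsilon<1$. Replacing $|F|$ by its weight changes $\tau_J$ by at most $\varepsilon n$.

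### A. Max-Sum equations and Bethe distortion

The message $u_{v\to e}$ is the extra cost, on the side of $v$, of using the edge $e$. The Max-Sum equations read
$$h_{f\to v}=w_f+u_{v'\to f}\quad(f=vv'),\qquad u_{v\to e}=\pm\min\Big(J,\min_{f\ni v,\,f\ne e}|h_{f\to v}|\Big).\tag{4}$$
The sign is positive when $\mathbf 1_{v\in T}$ plus the number of negative inputs is even. It is thus a fair sign, independent of the inputs.

We describe a symmetric law on $[-J,J]$ by the function $a(x)=2\mathbb P(u\le x)-1$. Up to null sets, these functions form the convex class $\mathcal A$ of odd non-decreasing functions equal to $1$ for $x>J$. The symmetrized law of $h=w+u$ is described by
$$b(x)=\Pi_\varepsilon a(x):=\tfrac12\mathbb E[a(x-w)+a(x+w)].\tag{5}$$
The RS equations say that (4) preserves the law of $u$. This means $\mathbb P(|u|>x)=\rho(\mathbb P(|h|>x))$ for $0\le x<J$, that is,
$$a=\varphi(\Pi_\varepsilon a)\quad\text{almost everywhere on }(-J,J).\tag{6}$$

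The Bethe distortion of a solution is
$$D^{\rm Bethe}=\frac2{\bar k}\,\mathbb E\Big[\sum_{i=1}^d\min(h_i,0)+\frac\mu2\Big]-\mathbb E\min(h+u,0).\tag{7}$$
Here $d\sim P$, all fields are independent, and $\mu=\min(J,|h_1|,\dots,|h_d|)$. Define also
$$\mathcal W_\varepsilon(a)=\int_{\mathbb R}\Big[\frac{1-a\,\Pi_\varepsilon a}2+U(a)\Big]dx.$$

**Claim 3.** *Every solution of (6) has $D^{\rm Bethe}=(1-\mathcal W_\varepsilon(a))/2$. The minimum of $\mathcal W_\varepsilon$ on $\mathcal A$ is attained at a solution of (6). It equals $\sigma_N$ for $\varepsilon=0$, and is within $\varepsilon$ of $\sigma_N$ in general.*

*Proof.* Since $\mathbb Eh=1$ and $\mathbb Eu=0$,
$$D^{\rm Bethe}=\tfrac12-\mathbb E|h|+\tfrac12\mathbb E|h+u|+\mathbb E\mu/\bar k.$$
In terms of $a$ and $b$,
$$\mathbb E|h|=\tfrac12\int(1-|b|),\qquad\mathbb E|h+u|=\tfrac12\int(1-ab),\qquad\mathbb E\mu=\tfrac12\int_{-J}^JP(1-|b|).$$
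Differentiation shows that $U(\varphi(b))=b\varphi(b)-|b|-P(1-|b|)/\bar k$, both sides vanishing at $|b|=1$. Outside $[-J,J]$ we have $ab=|b|$. So (6) gives
$$\int U(a)=2\mathbb E|h|-2\mathbb E|h+u|-2\mathbb E\mu/\bar k,$$
and the first assertion follows.

A minimizer $a$ exists by Helly's selection theorem. Put $b=\Pi_\varepsilon a$, and let $\tilde a\in\mathcal A$ equal $\varphi(b)$ on $(-J,J)$. As $U$ is convex and $\Pi_\varepsilon$ is symmetric, for $0<t<1$,
$$\mathcal W_\varepsilon(a+t(\tilde a-a))-\mathcal W_\varepsilon(a)\le t\int_{-J}^J\big[U(\tilde a)-\tilde ab-U(a)+ab\big]+O(t^2).$$
The value $\varphi(b)$ is the unique minimizer of $\alpha\mapsto U(\alpha)-\alpha b$. The integral is therefore negative unless $a=\tilde a$ almost everywhere, which proves (6).

For $\varepsilon=0$,
$$\mathcal W_0(a)=\int_0^1W\big((a(x+j))_j\big)\,dx.\tag{8}$$
Almost every lattice $x+\mathbb Z$ has $N$ points in $(-J,J)$, so $\mathcal W_0\ge\sigma_N$.

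Conversely, let $a_1,\dots,a_N$ attain $\sigma_N$. On the $j$-th unit interval of $(-J,J)$, set $a(x)=a_j$ on the left half and $a(x)=-a_{N+1-j}$ on the right half. Extend by $\operatorname{sign}x$. This function is odd and has $\mathcal W_0=\sigma_N$. Its non-decreasing rearrangement belongs to $\mathcal A$ and has the same $\int U(a)$. By the Hardy–Littlewood inequality on $[-J-1,J+1]$, rearranging does not increase $\int[1-a(x)a(x+1)]\,dx$. The minimum is therefore $\sigma_N$.

Finally, $\int|\Pi_\varepsilon a-\Pi_0a|\le2\varepsilon$ on $\mathcal A$, so $|\mathcal W_\varepsilon-\mathcal W_0|\le\varepsilon$. ∎

### B. Exactness of the fixed points without ties

We use standard facts on unimodular random networks [14]. Local limits of finite networks are unimodular. Unimodularity is equivalent to invariance under reversal of a degree-biased root edge, and to the mass transport principle: the root sends and receives the same expected mass.

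**Claim 4.** *Let $\varepsilon>0$. Under the hypothesis of Theorem 2, the expected optimal weighted cost divided by $n$ converges to the Bethe distortion of any solution of (6).*

*Proof.* Call an edge set of the infinite tree *locally optimal* if no finite modification lowers its cost, penalties included. We build one such set with the right cost, and then show that all unimodular ones cost the same.

*Construction.* By (6) and Kolmogorov's extension theorem, the tree carries messages directed towards the root that satisfy (4), have the given law, and are independent on disjoint branches. Equation (4) then defines the remaining messages. Seen from a degree-biased root edge, the network consists of two independent branches with the same law, so it is unimodular.

Let $F$ consist of the edges $e=vv'$ with $w_e+u_{v\to e}+u_{v'\to e}<0$. This quantity is almost surely non-zero, because $w_e$ has a density and is independent of the two messages.

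Consider the optimization problem on a finite subtree, with each boundary edge weighted by its incoming field $h$. By dynamic programming, forcing $e$ in rather than out changes the minimum by exactly $w_e+u_{v\to e}+u_{v'\to e}$. The unique minimizer thus agrees with $F$, and $F$ is locally optimal.

Taking the subtree to be the root $o$ alone shows that the first expectation in (7) equals
$$\mathbb E\Big[\sum_{e\ni o,\ e\in F}h_{e\to o}+J\,\mathbf 1_{o\text{ violated}}\Big].$$
The second equals $\mathbb E[(w_e+u_{v\to e}+u_{v'\to e})\mathbf 1_{e\in F}]$. The messages cancel in (7) by edge reversal, so the cost of $F$ per edge is $D^{\rm Bethe}$.

*Comparison.* Let $F$ and $F'$ be unimodular, with $F$ locally optimal. Couple them independently given the weighted tree and $T$; the pair is again unimodular. Place a token at each vertex violated by exactly one of them. At each vertex, the incident edges of $F\triangle F'$ together with the token, if present, are even in number. Pair them uniformly at random, and break each pair independently with probability $\delta$. This divides the edges and tokens into finite paths.

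Switching $F$ along one such path cannot lower its cost. Hence the cost of $F'$ minus that of $F$, summed over the edges and tokens of the path, is at least $-J$ times the number of its broken ends. By mass transport, the cost of $F'$ per vertex is at least that of $F$ minus $\delta J(\bar k+1)$. Let $\delta\to0$. If $F'$ is also locally optimal, the costs are equal by symmetry.

*Passage to the limit.* Every subsequential local limit of optimal solutions on the finite graphs is unimodular and locally optimal. The costs converge along the subsequence, because $2n/m\to\bar k$ makes the degrees uniformly integrable. ∎

*Proof of Theorem 2.* Claims 3 and 4, with $\varepsilon\to0$, give
$$\lim\mathbb E\tau_{N/2}/n=(1-\sigma_N)/2.\tag{9}$$
The limiting tree is infinite, so the graphs have $o(m)$ components. Apply Claim 1 and let $N\to\infty$. ∎

### C. Instability of the integer solution

Claim 4 requires the absence of ties. For $\varepsilon=0$, different fixed points can have different Bethe distortions, and (9) selects the largest.

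*Proof of Theorem 3.* With integer fields, $a(x)$ takes a constant value $a_j$ on $(j,j+1)$, and $a_{-1}=-a_0$. By Claim 3 and (8), the Bethe distortion is $(1-W(a))/2$. It suffices to lower $W(a)$ by an amount depending only on $P$.

Put $z=1-(a_1-a_0)/2\in[0,1]$. Equation (6) gives $1-a_0=\rho(z)$, hence
$$z\ge1-\rho(z)/2.\tag{10}$$
This forces $\rho'(z)>2$. Indeed, $\rho$ is a convex combination of $z^\kappa$ and $z^{\kappa+1}$ with $\kappa\ge4$. If $\rho'(z)\le2$, then $\rho(z)\le2z/\kappa$, and (10) yields $z\ge\kappa/(\kappa+1)$. The two monomials have the same derivative at $\kappa/(\kappa+1)$, so
$$\rho'(z)\ge\kappa\Big(\frac\kappa{\kappa+1}\Big)^{\kappa-1}>2,$$
a contradiction. The middle expression is $2.048$ for $\kappa=4$, exceeds $2.4$ for $\kappa=5$, and always exceeds $\kappa/e$.

Add $t$ to both $a_{-1}$ and $a_0$. At $t=0$ the first derivative of $W$ vanishes by (6), and the second is $2/\rho'(z)-1<0$. Condition (10) confines $z$ to a compact set on which $\rho'>2$, and $a_0$ to a compact subset of $(-1,1)$. Since $U''$ is continuous on $(-1,1)$, a fixed small $t$ lowers $W$ by a fixed positive amount. ∎

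For regular graphs of degree at least six, a correct fixed point has half-integer fields.

**Claim 5.** *For $P(z)=z^k$ with $k\ge6$, and $M\ge1$, one has $(1-\sigma_{2M+1})/2=D_{k,M}$. Consequently $(1-\sigma)/2=D_k$.*

The proof is in Appendix A.

## IV. Moving to arbitrary graphs

Identifying one vertex from each component does not change the code. We may therefore assume that $G$ is connected, with $m\ge2$ and $1-R=(m-1)/n$.

### A. Raising the penalties one at a time

When all penalties are $1/2$, $\tau_J(T)=|T|/2$, whose mean is $m/4$. In round $j=1,\dots,M$ we visit the vertices in a uniformly random order, independent of $T$, and raise each penalty from $j-\frac12$ to $j+\frac12$.

When $v$ is visited, let $c_0$ and $c_1$ be the optimal costs among edge sets of even and odd degree at $v$, ignoring the penalty at $v$. Put $\Delta_v=c_1-c_0$. The parity of the number of other violated vertices differs in the two cases, so $\Delta_v\in\frac12+\mathbb Z$.

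Averaging $\tau_J$ over whether $v\in T$ gives $\min(c_0,c_1)+\frac12\min(J_v,|\Delta_v|)$. The visit therefore increases $\mathbb E\tau_J$ by
$$\tfrac12\,\mathbb P(|\Delta_v|>j).\tag{11}$$

We bound (11) using events whose probability is known exactly. Let $v\in S\subseteq V$. Let $B$ be the set of outside neighbours of $S$, and $E_S$ the set of edges touching $S$. Let $A\subseteq E_S$ contain no edge at $v$.

For $X\subseteq B$, let $\gamma(X)$ be the optimal cost in $G-S$ with terminal set $X\cup(T\setminus(S\cup B))$. Let $X^*$ be the first minimizer of $\gamma$ in a fixed order, and $\gamma^*$ the minimum. Define
$$\mathcal E(S,A)=\big\{(T\triangle\partial A)\cap((S\cup B)\setminus\{v\})=X^*\big\}.$$
Since $X^*$ depends only on $T$ outside $S\cup B$,
$$\mathbb P(\mathcal E(S,A))=2^{1-|S\cup B|}.\tag{12}$$

On this event, and ignoring the penalty at $v$, the set $A$ extends to a solution of cost $\gamma^*+|A|$. Any $F$ with $F\cap E_S=A'$ costs at least $\gamma^*+I(A')$, where
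$$I(A')=|A'|+\sum_{u\in(S\setminus\{v\})\cap\partial(A'\triangle A)}J_u.$$
As $\Delta_v$ is never an integer, we obtain:
$$\text{if }I(A')\ge|A|+j\text{ whenever }v\in\partial A',\text{ then }\Delta_v>j\text{ on }\mathcal E(S,A).\tag{13}$$

### B. The first round: stars and cycles

Let $d_v$ be the degree of $v$, and $d'_v\le d_v$ the number of its distinct neighbours other than itself. Fix $k\ge3$ and call $v$ *regular* if $d_v=d'_v=k$. For regular $v$, let $L_v\in[3,\infty]$ be the length of a shortest cycle through $v$ made of regular vertices. Terms with $L_v=\infty$ are read as zero.

**Claim 6.** *The first round increases $\mathbb E\tau_J$ by at least*
$$\sum_v2^{-d'_v-1}+\sum_{v\ \rm regular}\frac{2^{-\kappa L_v}}{L_v}.$$

*Proof.* The event $\mathcal E_v=\mathcal E(\{v\},\emptyset)$ has probability $2^{-d'_v}$ and implies $\Delta_v>1$ by (13). This gives the first sum.

Let $v=v_0,v_1,\dots,v_{L-1}$ be a cycle realizing $L=L_v$. It has no chord. With probability $1/L$ the vertex $v$ is visited last on it, and the others then have penalty $3/2$. In that case we exhibit an event of probability at least $2^{1-\kappa L}$, disjoint from $\mathcal E_v$, on which $\Delta_v>1$.

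*Odd length, $L=2l+1$.* Let $S$ be the whole cycle, and $A$ the perfect matching of the path $v_1,\dots,v_{2l}$. Then $|S\cup B|\le\kappa L$. If $v\in\partial A'$, each of the $2l+1$ vertices of $S$ touches $A'$ or pays $3/2$. Thus $I(A')\ge l+1$ and (13) applies.

On $\mathcal E(S,A)$, the same count shows that the optimal cost in $G-v$ is at least $\gamma^*+l$. After toggling $v_1$ and $v_{2l}$ in $T$, the matching of $v_2,\dots,v_{2l-1}$ gives cost $\gamma^*+l-1$. So the restriction of $T$ to the neighbours of $v$ is not a minimizer, and $\mathcal E_v$ fails.

*Even length, $L=2l$.* Let $S=\{v_0,v_2,\dots,v_{2l-2}\}$. This is an independent set, and $|S\cup B|\le kl\le\kappa L$. Put
$$A_\pm=\{v_{2i}v_{2i\pm1}:1\le i<l\}.$$
For either choice, $v\in\partial A'$ implies $I(A')\ge l$, because each vertex of $S$ needs its own edge or pays $3/2$. So (13) applies.

The events $\mathcal E(S,A_+)$ and $\mathcal E(S,A_-)$ are disjoint, and toggling $v_1$ and $v_{L-1}$ in $T$ exchanges them. Two distinct sets that differ only at neighbours of $v$ cannot both belong to $\mathcal E_v$. At least half of the union therefore lies outside $\mathcal E_v$. ∎

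### C. The later rounds: hills

A *hill* is a finite subtree $K$ of $G$ with at least one edge, together with heights $r:V(K)\to\{0,1,2,\dots\}$, such that:

- the height changes by $\pm1$ along every edge of $K$;
- the vertices of height zero are exactly the leaves of $K$;
- every edge of $G$ at a vertex of positive height belongs to $K$.

The height of the hill is $\max r$, and the vertices attaining it are its *summits*. We write $|K|$ for the number of vertices.

**Claim 7.** *Round $j\ge2$ increases $\mathbb E\tau_J$ by at least $\sum_K2^{-|K|}$, summed over the hills of height $j$.*

*Proof.* Let $v$ be the summit of $K$ that is visited last. At that time $J_u>r(u)$ for all $u\ne v$ in $K$. Root $K$ at $v$. Let $S=\{r>0\}$, so that $E_S$ is the edge set of $K$. Let $A$ consist of the edges along which the height increases away from $v$.

For $A'\ne A$, split the forest $A'\triangle A$ into edge-disjoint paths whose ends are the distinct vertices of $\partial(A'\triangle A)$. Consider a path with ends $u,u'$, and let $z$ be its vertex closest to $v$. It contributes $2r(z)-r(u)-r(u')$ to $|A'|-|A|$.

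An end in $B$ has height zero, and an end in $S\setminus\{v\}$ pays a penalty larger than its height. A path ending at $v$ therefore contributes at least $j$ to $I(A')-|A|$. Any other path contributes at least $2r(z)>0$.

Hence (13) applies. Moreover, on $\mathcal E(S,A)$, every $F$ attaining $\min(c_0,c_1)$ satisfies $F\cap E_S=A$.

Now take two different hills of height $j$ with last summit $v$. Moving outward from $v$, we reach a common edge along which one rises and the other falls. Their events prescribe opposite values of $F$ on this edge, so they are disjoint. The claim follows from (11) and (12). ∎

### D. Comparison with the regular tree

Cycles and irregular vertices can destroy hills. We show that for $k\ge6$ this loss is smaller than what they add in the first round.

Let $\mathcal K$ be the set of hills of height at least two in the $k$-regular tree that have a fixed vertex $o$ as a summit. With $\nu(K)$ the number of summits, set
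$$\theta_M=\sum_{K\in\mathcal K,\ \text{height}\le M}\frac{2^{-|K|}}{\nu(K)},\qquad\Lambda(L)=\sum_{K\in\mathcal K,\ \operatorname{diam}K\ge L}|K|\,2^{-|K|}.$$

**Claim 8.** *For $k\ge6$, $M\ge1$ and $L\ge3$,*
$$\tfrac14+2^{-k-1}+\theta_M=\tfrac k2D_{k,M},\qquad\theta_M\le(4/3)^k2^{-k^2},\qquad\Lambda(L)\le\frac{2^{-\kappa L}}{2L}.$$

The proof is in Appendix B.

**Claim 9.** *For $k\ge6$, $M\ge1$ and every connected $G$ with $m\ge2$,*
$$\mathbb E\tau_{M+1/2}\ge\tfrac k2D_{k,M}\,m-3\cdot2^{-k-3}(2n-km)+\Gamma(G),\tag{14}$$
*where*
$$\Gamma(G)=\sum_{v\ \rm irregular}\frac{2^{-k-4}d_v}{k+1}+\sum_{v\ \rm regular}\frac{2^{-\kappa L_v}}{2L_v}.$$

*Proof.* For each $v$ we build a random partial map $\pi_v$ from the tree to $G$, starting with $\pi_v(o)=v$. If $\pi_v(x)$ is regular, send the children of $x$ by a uniform bijection to the neighbours of $\pi_v(x)$ other than the image of the parent. Stop at irregular images.

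Say that $K\in\mathcal K$ *lands* at $v$ if $\pi_v$ is defined and injective on $K$, with only regular images. Its image is then a hill of $G$ with summit $v$. Different hills landing at $v$ have different images.

If $K$ does not land, some $x\in K$ is mapped to a vertex $u$ that is either irregular, or regular with $L_u\le\operatorname{diam}K$. Indeed, when all images are regular, a closest pair of vertices with the same image is joined by a path that projects to a cycle.

For $x$ at depth $i\ge1$, each possible image of the path from $o$ to $x$ has probability $1/(k\kappa^{i-1})$. Counting backwards, at most $d_u\kappa^{i-1}$ such walks end at $u$. Thus $\sum_v\mathbb P(\pi_v(x)=u)$ is at most $d_u$, and at most $1$ if $u$ is regular. The same bounds hold for $x=o$.

Sharing the weight of each hill of $G$ equally among its summits, we obtain
$$\sum_{K\subseteq G,\ 2\le\text{height}\le M}2^{-|K|}\ \ge\ m\theta_M-\Lambda(3)\sum_{u\ \rm irregular}d_u-\sum_{u\ \rm regular}\Lambda(L_u).\tag{15}$$

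Next, $4\cdot2^{-i}\ge4-3i+|i|$ for every integer $i$. Taking $i=d'_v-k$ and using $d_v\ge d'_v$,
$$2^{-d'_v-1}\ge2^{-k-1}-3\cdot2^{-k-3}(d_v-k)+2^{-k-3}\big(|d'_v-k|+d_v-d'_v\big).\tag{16}$$
For irregular $v$, the last bracket is at least $\max(1,d_v-k)\ge d_v/(k+1)$. Also $\Lambda(3)\le2^{-3\kappa}/6\le2^{-k-4}/(k+1)$.

Add the initial value $m/4$ to the increments in Claims 6 and 7. Substituting (15), (16) and Claim 8 gives (14). ∎

### E. Proof of Theorem 1

Glue $Q$ copies of $G$ at one vertex. The resulting connected graph has $Q(m-1)+1$ vertices and $Qn$ edges. Its code is a direct sum, so it has the same rate and distortion as $G$.

(a) Let $f$ be the piecewise linear interpolation of $d\mapsto2^{-d}$, which is convex. Apply Claims 1 and 6 with $J=3/2$ to the glued graph, use Jensen's inequality, and let $Q\to\infty$. This gives
$$D(G)\ge(1-R)\Big[\frac14+\frac12f\Big(\frac2{1-R}\Big)\Big]=\underline D(R).$$

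(b) If $R\le R_k$, then $2n\le k(m-1)$, so the glued graph has average degree at most $k$. Claims 1 and 9 give
$$QnD(G)\ge QnD_{k,M}-M-\tfrac12.$$
Letting $Q\to\infty$ and then $M\to\infty$ yields $D(G)\ge D_k$.

If a sequence with rate tending to $R_k$ converges locally to the $k$-regular tree, its distortion tends to $D_k$ by Theorem 2 and Claim 5. Regular graphs of growing girth are such a sequence. Attaching $o(n)$ pendant edges brings their rate down to at most $R_k$, so $D^*(R_k)=D_k$.

Conversely, suppose that the rate tends to $R_k$ and the distortion to $D_k$. Then $2n-km=o(m)$, and Claims 1 and 9 give
$$\limsup\Gamma(G)/m\le\tfrac k2(D_k-D_{k,M})$$
for every $M$. Hence $\Gamma(G)=o(m)$. The irregular vertices thus have total degree $o(m)$, and for each $L$ only $o(m)$ regular vertices have $L_v\le L$. This implies local convergence to the $k$-regular tree.

(c) The lower bound follows from (a), since $\underline D$ is decreasing. Disjoint unions of regular graphs of large girth, with $o(n)$ pendant edges added, approach every point of the segment from $(R_k,D_k)$ to $(R_{k+1},D_{k+1})$ without exceeding its rate. By Claim 8,
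$$D_k-\underline D(R_k)=\tfrac2k\lim_M\theta_M\le\tfrac2k(4/3)^k2^{-k^2}.$$
This bound decreases with $k$, and is below $3\cdot10^{-11}$ at $k=6$. ∎

## V. Conclusion

At the rates $1-2/k$ with $k\ge6$, no choice of graph or encoder improves on the limiting distortion of random regular cycle codes. At all rates from $2/3$ on, the best distortion is the polygonal line $\underline D$ to within $3\cdot10^{-11}$. Moving closer to the Shannon bound requires leaving the class, for instance through the higher variable degrees or the larger fields considered in [1].

The discrepancy found in [1] for binary cycle codes does not call for replica symmetry breaking. The RS functional gives the exact distortion once the fields are allowed to leave the integers.

Below rate $2/3$, Theorem 1(a) and Theorem 2 bound $D^*$ from both sides, but we have not determined it. In particular, we do not know whether graphs of large girth are optimal for $k=3,4,5$.

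## Appendix A: The minimizer for regular graphs

We prove Claim 5. Here $\kappa\ge5$, $J=M+\frac12$, and for $0\le g\le1$,
$$U(1-g)=-g+\tfrac\kappa k\,g^{k/\kappa}.$$

Take a minimizer of $\mathcal W_0$ in $\mathcal A$. By Claim 3 and (8), for almost every $x\in(0,\frac12)$ the sequence $a_j=a(x+j)$ minimizes $W$ with free sites $-M,\dots,M$. Fix such an $x$. Minimizing in one coordinate gives $a_j=\varphi((a_{j-1}+a_{j+1})/2)$ at the free sites.

Put $\alpha=a_0$, $X_j=1-a_j$, $Y_j=1+a_{-j}$ and $\delta_j=Y_j-X_j$. Since the function $a$ is odd and non-decreasing,
$$1\ge X_0\ge Y_1\ge X_1\ge Y_2\ge\cdots$$
The equations near the centre are
$$X_0=\Big(1-\frac{\delta_1}2\Big)^\kappa,\qquad X_1=\Big(\frac{1-\alpha+X_2}2\Big)^\kappa,\qquad Y_1=\Big(\frac{1+\alpha+Y_2}2\Big)^\kappa.\tag{A1}$$
For $2\le j\le M$ both sequences obey the recursion (1), and both vanish at $M+1$. We show that $\alpha=0$. Suppose instead that $\alpha>0$, so that $0<Y_1\le X_0<1$.

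*The second-order condition.* The Hessian of $W$ in $(a_{-1},a_0)$ is positive semidefinite, so $U''(a_{-1})U''(a_0)\ge1/4$. This reads
$$X_0Y_1\le c^2,\qquad c=(2/\kappa)^{\kappa/(\kappa-1)}.$$
Hence $Y_1\le c\le2/(\kappa+1)$. The last inequality is equivalent to $\kappa(\kappa/(\kappa+1))^{\kappa-1}\ge2$, which was checked in Section III C.

By (A1), $Y_1(1-Y_1/2)^\kappa\le c^2$. The function $y(1-y/2)^\kappa$ increases on $[0,2/(\kappa+1)]$. At $y=3/(4\kappa)$ it is at least $0.75\cdot0.925^5/\kappa>0.507/\kappa$. On the other hand,
$$\kappa c^2=\frac4\kappa\Big(\frac2\kappa\Big)^{2/(\kappa-1)}<0.507.$$
Indeed the values for $\kappa=5,6,7$ are below $0.506$, $0.43$ and $0.38$, and $4/\kappa\le1/2$ afterwards. It follows that
$$Y_1\le\frac3{4\kappa}\le0.15,\qquad\alpha\le1-0.925^5<0.323,\qquad Y_2\le0.15^\kappa.$$

*Contraction.* The polynomial $q(s,t)=(s^\kappa-t^\kappa)/(s-t)$ has non-negative coefficients in the mean and the half-difference of $s$ and $t$. For the two bases defining $Y_1$ and $X_1$ in (A1), the mean is at most $(1+Y_2)/2$. Their difference is $\alpha+\delta_2/2\le1/3$. Therefore
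$$\frac\kappa2\delta_1\le(1+Y_2)^{\kappa-1}\,\frac\kappa2\,q\big(\tfrac23,\tfrac13\big)\Big(\alpha+\frac{\delta_2}2\Big)\le0.96\Big(\alpha+\frac{\delta_2}2\Big).$$
Here we used $(1+Y_2)^{\kappa-1}<1.001$ and $\frac{3\kappa}2[(2/3)^\kappa-(1/3)^\kappa]<0.957$ for $\kappa\ge5$.

For $2\le j\le M$, the mean value theorem gives $\delta_j\le\kappa\,0.15^{\kappa-1}(\delta_{j-1}+\delta_{j+1})/2$. Taking the maximum over $j\ge2$ yields $\delta_2\le0.002\,\delta_1$. Finally, $\alpha\le\kappa\delta_1/2$ by (A1). Together these give
$$\frac\kappa2\delta_1\le0.96\Big(\frac\kappa2+0.001\Big)\delta_1.$$
So $\delta_1=0$ and $\alpha=0$, a contradiction.

*The value.* With $\alpha=0$, Claim 2 gives $X_j=Y_j=g_j^{(M)}$. Drop the superscript and write $\Sigma=\sum_{j\ge1}g_jg_{j+1}$. By (1), $\sum_{j\ge1}g_j^{k/\kappa}=g_1/2+\Sigma$. Substituting in (3),
$$\sigma_{2M+1}=1-\frac1k-g_1-\Sigma+\frac{2\kappa}k\Big(\frac{g_1}2+\Sigma\Big)=1-2D_{k,M}.\qquad∎$$

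## Appendix B: Counting hills on the regular tree

We prove Claim 8. A hill with $s$ vertices of positive height has $(k-2)s+2$ leaves, and $|K|=\kappa s+2$.

*The identity.* Let $e_j(K)$ count the edges between heights $j$ and $j+1$. Since $e_0=(k-2)s+2$ and $\sum_{j\ge1}e_j=s-1$,
$$k=e_0-(k-2)\sum_{j\ge1}e_j.\tag{B1}$$

The probability $g_j=g_j^{(M)}$ is the sum of $2^{-\#\text{edges}}$ over the finite branches that start at height $j$, end at height zero and never exceed $M$. Prescribe heights $j$ and $j+1$ at the two ends of a given edge. The hills of height at most $M$ containing that edge with those heights then have total weight $\sum2^{-|K|}=g_jg_{j+1}/4$. By mass transport on the tree,
$$\sum_{K:\ o\text{ summit},\ \text{height}\le M}\frac{2^{-|K|}}{\nu(K)}\,e_j(K)=\frac k4\,g_jg_{j+1}.$$
The only hill of height one with summit $o$ is the star, of weight $2^{-k-1}$. So (B1) gives
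$$2^{-k-1}+\theta_M=\tfrac14\Big[g_1-(k-2)\sum_{j\ge1}g_jg_{j+1}\Big],$$
which is the stated identity.

*An exponential moment.* Give weight $1/4$ to each vertex of positive height. Put $\zeta_0=1$, $\zeta_1=1/3$ and $\zeta_j=3^{-\kappa(j-1)}$ for $j\ge2$. These numbers satisfy $\frac14(\zeta_{j-1}+\zeta_{j+1})^\kappa\le\zeta_j$ for all $j\ge1$. By induction on depth, $\zeta_j$ bounds the total weight of the finite branches starting at height $j$. Hence
$$\sum_{K\in\mathcal K}4^{-s}\le\frac14\sum_{j\ge1}\zeta_j^k\le\frac{3^{-k}}2.\tag{B2}$$
Every $K\in\mathcal K$ has $s\ge k+1$, and $2^{-|K|}=4^{-s}\,2^{-(k-3)s-2}$. Therefore
$$\theta_M\le\tfrac18\,3^{-k}\,2^{-(k-3)(k+1)}=(4/3)^k2^{-k^2}.$$

*Long hills.* Suppose that $K$ contains a path with $L$ edges. Its $L-1$ inner vertices have positive height, and at least $(L-2)/2$ of them have height at least two. Each of the latter has $k-2$ further neighbours of positive height. Thus
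$$s\ge s_0:=1+k(L-2)/2.$$
The function $(\kappa s+2)2^{-(k-3)s}$ decreases for $s\ge1$, so (B2) gives
$$\Lambda(L)\le\tfrac18\,3^{-k}(\kappa s_0+2)\,2^{-(k-3)s_0}.$$
For $k\ge6$ we have $\kappa s_0+2\le k^2L/2$ and $(k-3)s_0-\kappa L\ge4(L-2)-k-1$. Hence, for $L\ge3$,
$$L\,2^{\kappa L}\Lambda(L)\le\frac18\,k^2\Big(\frac23\Big)^k\frac{L^2}{16^{L-2}}\le\frac18\cdot3.2\cdot\frac9{16}<\frac12.\qquad∎$$
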